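# K-Isomorphism with and without Overlap: Bounds on the Edit Cost for Trees and Sparse Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network can be anonymized by editing it into $k$ vertex-disjoint isomorphic subgraphs. We ask how many edits this takes for fixed $k\ge2$, and how much of the cost is due to disjointness. Some $n$-vertex trees of logarithmic degree need $\Omega(n/\log\log n)$ edits, which is tight for trees of degree at most $n^{1-\gamma}$, for any fixed $0<\gamma<1$. If the subgraphs may share vertices but not edges, $O(\sqrt n\log^{3/2}n)$ deletions suffice for every tree. This improves the bound $O(n/\log\log n)$ proved for $k=2$ by Alon, Caro and Krasikov in 1993. The improvement cannot be pushed to a polylogarithmic bound, since we construct trees that still need $2^{\Omega(\sqrt{\log n})}$ edits. Finally, with shared vertices the cost is $o(n)$ whenever every subgraph has at most $k$ edges per vertex, and this density is best possible.

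## Categories and Subject Descriptors

G.2.2 [**Discrete Mathematics**]: Graph Theory

## General Terms

Algorithms, Theory

## Keywords

network publication, k-isomorphism, edit distance, isomorphic factorization, lower bounds

## 1. INTRODUCTION

Removing the names from a social network does not hide its members, because the edges around a person can identify that person. Cheng, Fu and Liu [4] counter such attacks by *$k$-isomorphism*: edges are added and deleted until the graph consists of $k$ disjoint isomorphic subgraphs, called i-graphs. They prove that minimizing the edits is NP-hard. They also give a heuristic, whose success they attribute to the symmetry of real networks.

This leaves open what any algorithm, however slow, can guarantee. We study that question for sparse networks, where it is already nontrivial for trees.

### 1.1 Overlapping Embeddings

Much of the effort in [4] goes into making the embeddings of a pattern vertex-disjoint. As a footnote there observes, the earlier method of Zou, Chen and Özsu [11] resolves an overlap by introducing a dummy vertex. The contrast suggests comparing two models. In the *disjoint* model, which is that of [4], the i-graphs share no vertex. In the *overlapping* model they only have to share no edge.

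*Example 1.* In a star with $m$ edges, all edges meet the center. If we only delete edges, the disjoint model loses all of them. In the overlapping model each i-graph takes $\lfloor m/k\rfloor$ edges, and fewer than $k$ are lost. □

We use the overlapping model as a benchmark for utility, and do not claim that it gives the privacy guarantee of [4]. A lower bound in it holds in both models.

### 1.2 Related Work

Partitioning the edges of a graph into isomorphic subgraphs is the classical problem of isomorphic factorization; see [9] for its history. The closest work to ours is by Alon, Caro and Krasikov [1]. They show that deleting $O(n/\log\log n)$ edges from a tree leaves the union of two edge-disjoint isomorphic graphs, and that $O(\log^2n)$ deletions suffice for a star forest. Lee, Loh and Sudakov [9] cite the first bound as the best general result for trees. We know of no later improvement, and of no superlogarithmic lower bound for that problem.

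For general graphs with $m$ edges, [9] shows that the largest guaranteed size of two such subgraphs is $\Theta((m\log m)^{2/3})$. For sparse random graphs it finds the size up to a constant factor. The related overlap of two independent random graphs is studied in [5, 12]. Our bound for random graphs adapts the first-moment argument of [5, 9], and serves to show that our density condition is sharp.

We also use the standard division of a forest into star forests by depth (see [2]), the rounding method of Beck and Fiala [3] in a multicolor form (see [6]), and a lemma of Nash-Williams [10].

### 1.3 Challenges and Contributions

An overlapping release can split a vertex in many ways and match its parts with parts of unrelated vertices. A lower bound must exclude all such matchings. We choose degrees that carry so much information that nearly every high-degree vertex must be matched with vertices of its own order of magnitude. Orders of magnitude then act as labels that cannot be erased. For an upper bound, the difficulty is that isomorphism needs exact agreement in every component type at once.

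For fixed $k\ge2$ we prove the following.

1. In the disjoint model, the worst-case cost for trees of degree at most $n^{1-\gamma}$ is $\Theta(n/\log\log n)$, for fixed $0<\gamma<1$ (Theorems 1 and 4).
2. In the overlapping model, some trees cost $2^{\Omega(\sqrt{\log n})}$ (Theorem 2). So the polylogarithmic bound of [1] for star forests does not extend to trees.
3. In that model every tree costs $O(\sqrt n\log^{3/2}n)$. The same holds for $d$-degenerate graphs when $k$ is a multiple of $d$ and $k\ge2d$ (Theorem 3).
4. In that model the bound $O(n/\log\log n)$ extends to all graphs of density at most $k$, while any larger density permits linear cost (Theorems 5 and 6).

Section 2 defines the problem. Section 3 constructs the hard trees, Section 4 gives the algorithm, and Section 5 treats the density threshold. Section 6 concludes.

## 2. PRELIMINARIES AND PROBLEM DEFINITION

Graphs are simple and $\log$ has base 2. Throughout, $k\ge2$ is fixed, $n$ is sufficiently large, and hidden constants may depend on $k$ and other fixed parameters. The *density* of $G$ is the maximum of $|E(G[S])|/|S|$ over nonempty $S\subseteq V(G)$. A graph is *$d$-degenerate* if it has an acyclic orientation with out-degrees at most $d$. Edges of a rooted tree point toward the root. A *branch* is the subtree at a child of the root, together with its edge to the root.

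*Definition* 1 (RELEASE). *A release of $G=(V,E)$ consists of a pattern graph $H$ without isolated vertices and injections $\varphi_1,\dots,\varphi_k:V(H)\to V$ such that the graphs $g_c=\varphi_c(H)$ are pairwise edge-disjoint. It is disjoint if the $g_c$ are pairwise vertex-disjoint. It is faithful if every $g_c$ is a subgraph of $G$.*

*Definition* 2 (COST). *The cost of a release is $|E\,\triangle\,\bigcup_cE(g_c)|$. We write $R_k(G)$ for the minimum cost of a release and $D_k(G)$ for the minimum cost of a disjoint release.*

Clearly $R_k\le D_k$. When $k$ divides $|V|$, the uncovered vertices can be shared equally among the i-graphs, so $D_k(G)$ is the edit distance from $G$ to a $k$-isomorphic graph. The objective in [4] first asks that the number of edges be preserved as closely as possible. Our lower bounds on edits also hold under that requirement; our upper bounds concern edit distance alone.

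LEMMA 1. *(a) A release of cost $t$ yields a faithful release of cost at most $(k-1)t$, which is disjoint if the original is. (b) Adding an edge to $G$ changes $R_k$ and $D_k$ by at most 1.*

PROOF. For (a), remove every pattern edge that has an image outside $E$, and then all isolated pattern vertices. Each removed edge saves at least one addition and uncovers at most $k-1$ edges of $G$. Part (b) is the triangle inequality. □

In particular, $R_2$ is the quantity studied in [1]. Both of our hard trees use the following Gilbert–Varshamov bound.

LEMMA 2. *Let $\lambda\ge1$ be an integer, $r=4k\lambda$ and $q=4^{4k}r$. There are $2^r$ sets $S_u\subseteq\{1,\dots,q\}$ of size $r$, any two of which share at most $\lambda$ elements.*

PROOF. Consider words of length $r$ over $A=4^{4k}$ letters. A word agrees in more than $\lambda$ positions with at most $2^rA^{r-\lambda}$ words. Greedy selection therefore gives $A^\lambda/2^r=2^r$ words with pairwise agreement at most $\lambda$. View each word as a set of (position, letter) pairs. □

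## 3. LOWER BOUNDS

### 3.1 Disjoint Releases

THEOREM 1 (DISJOINT LOWER BOUND). *There is an $n$-vertex tree $T$ of maximum degree $O(\log n)$ with $D_k(T)=\Omega(n/\log\log n)$.*

PROOF. Apply Lemma 2 with $r$ the least multiple of $4k$ that is at least $\log n$. Let $s=\lceil\log q\rceil+2=O(\log\log n)$. Each of the $2^{s-2}$ compositions of $s-1$ is the sequence of level sizes below the root of some rooted tree. So there are nonisomorphic rooted trees $T_1,\dots,T_q$ with $s$ vertices each.

Take $N=\lfloor n/(1+rs)\rfloor$ roots. Give root $u$ one branch of shape $T_i$ for each $i\in S_u$, and leave the remaining vertices isolated.

Consider a faithful disjoint release of this forest, with union $U$. The map $\sigma:\varphi_c(x)\mapsto\varphi_{c+1}(x)$, with indices modulo $k$, is an automorphism of $U$ with no fixed vertex. Suppose that at least $r/2$ branches of some root $u$ lie wholly in $U$. Then $\sigma(u)$ has degree at least $r/2>s$, so it is a root $u'\ne u$. Each intact branch of $u$ maps into a branch of $u'$, and hence onto it, since both have $s$ vertices. Thus $|S_u\cap S_{u'}|\ge r/2>\lambda$, a contradiction.

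The release therefore costs at least $Nr/2$. Join the roots and the at most $rs$ isolated vertices by a path. By Lemma 1 the resulting tree has $D_k\ge Nr/(2k)-N-rs=\Omega(n/s)$. □

### 3.2 Overlapping Releases

With overlap, a small branch can be split into stars at no cost, and its shape no longer identifies it. We replace shapes by orders of magnitude.

THEOREM 2 (OVERLAPPING LOWER BOUND). *There is a tree $T$ with at most $n$ vertices and $R_k(T)\ge2^{\Omega(\sqrt{\log n})}$.*

PROOF. Take $\lambda,r,q$ and the $N=2^r$ sets $S_u$ from Lemma 2, and put

$$W=Nr,\qquad \delta=\frac1{8k^2},\qquad M=(q+1)(W+1)^{k-1}(kr+W),\qquad B=(M+1)^{8k^2}.$$

*The forest.* Each index $u$ is a root. For every $i\in S_u$ it is adjacent to a *hub* $v=(u,i)$ of *scale* $i(v)=i$. There are $W$ hubs. Given integers $1\le d_v\le B^{i(v)}$, attach $d_v-1$ new leaves to each hub $v$, and call the forest $F_d$. The number of vectors $d$ is $B^I$, where $I=\sum_vi(v)$.

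Call a release of $F_d$ *cheap* if it is faithful and costs less than $W/2$. For a cheap release, let $X$ be the set of pattern vertices of degree greater than $r$. For $x\in X$ define the *level* $\ell(x)=\lceil\log_B\deg_H(x)\rceil\ge1$. Roots have degree $r$ and leaves have degree 1, so every $\varphi_c(x)$ is a hub, and

$$\ell(x)\le i(\varphi_c(x)).\tag{1}$$

*Choosing the degrees.* We claim that for some $d$, every cheap release satisfies

$$\sum_{x\in X}\ell(x)>I-\delta W.\tag{2}$$

In a cheap release, every hub $v$ satisfies

$$d_v=e_v+\sum_{c=1}^k\ \sum_{x\in X:\ \varphi_c(x)=v}\deg_H(x),\qquad 0\le e_v<kr+W.$$

Here $e_v$ counts the uncovered edges at $v$ and the edges due to preimages of $v$ outside $X$. Name each $x\in X$ by the hub $\varphi_1(x)$. If (2) fails, then $d$ is determined by:

- the set $X$ and its levels, with at most $(q+1)^W$ choices;
- the degrees on $X$, with at most $\prod_xB^{\ell(x)}\le B^{I-\delta W}$ choices;
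- the preimage in $X$, if any, of each hub under each of $\varphi_2,\dots,\varphi_k$, with at most $(W+1)^{(k-1)W}$ choices;
- the numbers $e_v$, with at most $(kr+W)^W$ choices.

The product is $(M/(M+1))^WB^I<B^I$, which proves the claim. Fix such a $d$, and suppose that $F_d$ has a cheap release.

*Most scales are preserved.* For each $c$, inequality (2) reads

$$\sum_{x\in X}\bigl(i(\varphi_c(x))-\ell(x)\bigr)+\sum_{\text{hubs }v\notin\varphi_c(X)}i(v)<\delta W.$$

By (1), all terms are nonnegative integers. Call $x\in X$ *exact* if equality holds in (1) for every $c$. Then fewer than $k\delta W$ vertices of $X$ are inexact, and for each $c$ fewer than $\delta W$ hubs lie outside $\varphi_c(X)$.

Call a hub *good* if, for every $c$, it is the $\varphi_c$-image of an exact vertex. At most $(k^2+k)\delta W\le W/4$ hubs are not good.

*Few edges reach good hubs.* Suppose that some $g_c$ joins a root $u$ to $\lambda+1$ good hubs. Then $y=\varphi_c^{-1}(u)$ has exact neighbors $x_0,\dots,x_\lambda$, whose levels are distinct elements of $S_u$. Take $c'\ne c$. The vertex $\varphi_{c'}(y)$ is adjacent to at least two hubs, so it is a root $u'$. By exactness, $S_{u'}$ contains all $\lambda+1$ levels, which forces $u'=u$. But then

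$$\varphi_{c'}(x_0)=(u,\ell(x_0))=\varphi_c(x_0),$$

so $g_c$ and $g_{c'}$ share an edge. This is impossible.

Hence at most $Nk\lambda+W/4=W/2$ of the $W$ edges between roots and hubs are covered. This contradicts cheapness, so $F_d$ has no cheap release.

*The tree.* Join the roots by a path to obtain $T$. Lemma 1 gives $R_k(T)\ge W/(2k)-N\ge N=2^r$. Since $q$ and $\log B$ are both $O(r)$, the tree has at most $N+WB^q\le2^{Cr^2}$ vertices, with $C$ depending only on $k$. Choose the largest $\lambda$ for which $Cr^2\le\log n$. □

## 4. ALGORITHM

We now construct overlapping releases whose pattern is a star forest.

THEOREM 3 (POLYNOMIAL SAVING). *Let $k=pd$ for integers $p\ge2$ and $d\ge1$. Every $d$-degenerate graph on $n$ vertices has a faithful release of cost $O(\sqrt n\log^{3/2}n)$ whose pattern is a star forest.*

This covers forests for every $k\ge2$. Planar graphs are 5-degenerate, so it covers them for every even $k\ge10$.

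### 4.1 Balancing Tools

*Definition* 3 (PROFILE). *The profile $P(a)$ of a finite list $a$ of nonnegative integers is the vector whose $i$-th coordinate, for $i\ge1$, counts the entries that are at least $i$. The profile of a star forest is that of the edge counts of its stars.*

Profiles add when lists are concatenated. Changing one entry by 1 moves the profile by 1 in the $\ell_1$ norm.

LEMMA 3. *If the profiles of $k$ star forests are pairwise within $\ell_1$ distance $\eta$, then deleting at most $k^2\eta$ edges makes the forests isomorphic, apart from isolated vertices.*

PROOF. The coordinatewise minimum of the profiles is nonincreasing, so it is the profile of a list $b$. For every $j$, the $j$-th largest entry of $b$ is at most the size of the $j$-th largest star in each forest. Trim the stars accordingly. The $\ell_1$ norm of a profile is the number of edges, so each forest loses at most $k\eta$ edges. □

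LEMMA 4 (ROUNDING, after [3, 6]). *Suppose that each of finitely many units $U$ has vectors $w_{U,t}$, $t\in\mathbb Z_p$, of $\ell_1$ norm at most $\beta$. There are choices $t(U)$ with*

$$\Bigl\|\sum_Uw_{U,t(U)}-\frac1p\sum_{U,t}w_{U,t}\Bigr\|_\infty\le2\beta.$$

PROOF. Start with weights $x_{U,t}=1/p$, and maintain $\sum_tx_{U,t}=1$. A weight is *floating* if it lies strictly between 0 and 1. A coordinate is *heavy* if its absolute values over the vectors with floating weights sum to more than $2\beta$.

If $f>0$ weights float, then at most $f/2$ units contain them, and fewer than $f/2$ coordinates are heavy. So some nonzero change of the floating weights preserves all unit sums and all heavy coordinates of $\sum x_{U,t}w_{U,t}$. Move in this direction until a weight reaches 0 or 1, and repeat. A coordinate is unchanged while it is heavy. Afterwards it changes by at most $2\beta$ in total. □

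A family of sets is *laminar* if any two members are nested or disjoint.

LEMMA 5 (Nash-Williams [10]). *Given two laminar families on a finite set and an integer $d\ge1$, some subset meets every member $A$ of either family in $\lfloor|A|/d\rfloor$ or $\lceil|A|/d\rceil$ elements.*

Applying the lemma with $d,d-1,\dots,1$ to the remaining elements partitions the set into $d$ classes, each with this property.

### 4.2 From Forests to i-Graphs

Orient $G$ acyclically with out-degrees at most $d$. A *group* is the set of all vertices with a given positive in-degree. Distinct in-degrees sum to at most $dn$, so there are at most $\sqrt{2dn}$ groups.

We use two laminar families on $E(G)$. The first contains the set of out-edges of each vertex. The second contains the set of in-edges of each vertex, and the union of these sets over each group. Lemma 5 gives classes $F_1,\dots,F_d$. Each is acyclic with out-degrees at most 1, so it is a rooted forest.

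**Algorithm 1 Balanced Star Synthesis**

```
Input: Rooted forests F_1,...,F_d and an integer s.
Output: k edge-disjoint isomorphic star forests.
1. choose Z so that all components of every F_f - Z
   have at most s vertices;
2. for each f
3.    delete from F_f the out-edges of the vertices in Z;
4.    at each z in Z, delete fewer than p in-edges
      so that p divides its in-degree;
5.    divide the remaining forest into units;
6.    choose a shift for each unit by Lemma 4 and color it;
7. trim the pd color classes by Lemma 3 and return them;
```

For Line 1, scan each forest with children before parents. Whenever the current subtree at $v$ has more than $s$ vertices, put $v$ in $Z$ and set that subtree aside. This gives $|Z|\le dn/s$. Lines 3 and 4 then delete at most $k|Z|$ edges in total, and every vertex of $Z$ becomes a root.

For Line 5, divide the branches of each $z\in Z$ into sets of $p$. Each set is a *unit*, and its branches are numbered $j=0,\dots,p-1$. Each component that avoids $Z$ is also a unit, with $j=0$. A unit has at most $ps$ edges.

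If a unit of $F_f$ receives shift $t$, an edge in its part $j$ whose tail has depth $h$ gets the color

$$(f,\ t+j+h\bmod p).$$

Within $F_f$, the in-edges of a vertex outside $Z$ all have one color, which differs from that of its out-edge. A vertex of $Z$ has no out-edge, and its in-edges are divided equally among the $p$ colors. Hence every color class is a star forest, whatever the shifts.

### 4.3 Analysis and Discussion

PROOF OF THEOREM 3. Let $a_f(v)$ be the in-degree of $v$ in $F_f$ after Line 4. We first balance the colors of one forest, and then compare different forests.

Let $L=\lfloor\log s\rfloor+1$. For $0\le b<L$, *band* $b$ is the integer interval $[2^b,2^{b+1})$. Introduce a coordinate $(c,J)$ for each color $c$ of $F_f$ and each dyadic interval $J$ contained in a band. If $J$ lies in band $b$, set

$$w_{U,t}(c,J)=2^b\cdot\#\{v\in V(U)\setminus Z:\ a_f(v)\in J,\ \text{the in-edges of }v\text{ get color }c\text{ under shift }t\}.$$

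An integer in band $b$ is at least $2^b$ and lies in at most $L$ such intervals. So $\|w_{U,t}\|_1\le\beta:=psL$.

The star of in-edges at a vertex outside $Z$ takes each color under exactly one shift. Lemma 4 therefore gives shifts under which each color receives a $1/p$ share of these stars with size in $J$, up to an error of $2\beta/2^b$.

For $i$ in band $b$, the interval $[i,2^L)$ is a disjoint union of at most $L$ dyadic intervals in band $b$ and all the higher bands. The error in coordinate $i$ of the profile is thus at most $2\beta(L+1)/2^b$. Summing over $i$, the profile of every color of $F_f$ is within $\ell_1$ distance $2\beta L(L+1)=O(sL^3)$ of

$$Q_f=P\bigl(a_f|_Z/p\bigr)+\frac1p\Bigl(P(a_f)-P(a_f|_Z)\Bigr).$$

Now compare $F_f$ and $F_{f'}$ before any deletion. At each vertex their in-degrees differ by at most 1. Within the group of in-degree $t$, both lists of in-degrees take only the values $\lfloor t/d\rfloor$ and $\lceil t/d\rceil$, and their sums differ by at most 1. Hence the two full profiles are within $\sqrt{2dn}$, and the two lists restricted to $Z$ are within $|Z|$, in $\ell_1$ distance. Each deletion changes one in-degree by 1. It follows that

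$$\|Q_f-Q_{f'}\|_1=O(\sqrt n+n/s).$$

By Lemma 3 the total cost is $O(n/s+\sqrt n+s\log^3n)$. Take $s=\lceil\sqrt n/\log^{3/2}n\rceil$. □

Thus the trees of Theorem 1 are expensive mainly because of disjointness. For $k=2$, no better choice of stars can lower the exponent $1/2$.

LEMMA 6 (LIMIT OF STAR PATTERNS). *For $k=2$ there are arbitrarily large trees, with $n$ vertices, on which every faithful release with a star forest pattern costs $\Omega(\sqrt n)$.*

PROOF. Add leaves to a path $v_1,\dots,v_N$ so that $v_i$ has degree $i+2$. Then $n=\Theta(N^2)$. Given such a release of cost $t$, orient each covered edge toward the center of its star.

At most $2t$ path vertices meet an uncovered edge, and only these can have out-degree 2. The out-degrees sum to $n-1-t$, so at most $3t+1$ vertices have out-degree 0. Hence, with at most $5t+1$ exceptions, $v_i$ is the center of exactly one star, which has $i+1$ edges.

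These sizes are distinct, so each needs a partner star centered at an exceptional vertex. A vertex is the center of at most two stars. Therefore $N\le3(5t+1)$. □

## 5. THE DENSITY THRESHOLD

### 5.1 Cutting into Pieces

In this section $s=\lfloor\frac14\log\log n\rfloor$. There are at most $4^s\le\sqrt{\log n}$ *shapes*, meaning rooted trees with at most $s$ vertices.

We *cut* an oriented graph with out-degrees at most 1 as follows. A component with a directed cycle is rooted at the least vertex of that cycle, in a fixed order on $V$. If the component has at most $s$ vertices, we keep it as a *cyclic piece*. Otherwise we delete the out-edge of its root. We then scan all the rooted trees with children before parents. Whenever the current subtree at $v$ has more than $s$ vertices, we delete the out-edge of $v$, if it has one.

At most $2n/s$ edges are deleted. Every remaining component, or *piece*, is cyclic or consists of a root with branches of at most $s$ vertices. There are at most $s4^s$ types of cyclic piece. This procedure gives the disjoint counterpart of the bound in [1], and shows that Theorem 1 is tight.

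THEOREM 4. *Fix $0<\gamma<1$. Every $n$-vertex forest $F$ of maximum degree at most $n^{1-\gamma}$ has $D_k(F)=O(n/\log\log n)$.*

PROOF. Root and cut $F$. For each root and each shape that occurs at it, round the number of branches of that shape down to the nearest number of the form $\lceil(1+1/s)^i\rceil$, $i\ge0$. Deleting the surplus branches costs at most $n/s$ edges.

Now the pieces have at most $(O(s\log n))^{\sqrt{\log n}}=n^{o(1)}$ types, and each has at most $sn^{1-\gamma}$ edges. Discard fewer than $k$ pieces of each type, and share the rest equally among the i-graphs. □

### 5.2 Networks of Density at Most k

THEOREM 5 (SUFFICIENCY). *Every $n$-vertex graph $G$ of density at most $k$ has $R_k(G)=O(n/\log\log n)$.*

PROOF. By Hakimi's theorem [8], a graph of density at most $k$ has an orientation with out-degrees at most $k$. Call a vertex *large* if its degree exceeds $\log n$. There are at most $2kn/\log n$ large vertices. Delete their out-edges.

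Every other vertex makes an independent choice. With probability $1/s$ it deletes all its out-edges. Otherwise it gives them distinct colors from $\{1,\dots,k\}$, uniformly at random. Each color class has out-degrees at most 1, and we cut it. So far the expected number of deletions is $O(n/s)$, and every large vertex is the root of a tree piece in every color.

For each color we record two kinds of count:

- For each rooted isomorphism type, we count the pieces of that type whose root is not large. There are at most $(1+\log n)^{4^s}+s4^s=n^{o(1)}$ such types, each with at most $s\log n$ edges.
- For each large vertex and each shape, we count the branches of that shape at that vertex. There are $O(n/\sqrt{\log n})$ such counts, and each branch has at most $s$ edges.

Write $Y_{c,\alpha}$ for count $\alpha$ in color $c$, and $m_\alpha$ for the number of edges in an object that it counts. By symmetry, $\mathbb EY_{c,\alpha}$ does not depend on $c$.

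Fix $c$ and resample the choice of one vertex $x$. Let $A_x$ be the set of vertices reachable from $x$, including $x$, in the old or the new color class before cutting. Each newly visited vertex ends the walk from $x$ with probability at least $1/s$. So $\mathbb E|A_x|^2=O(s^2)$.

A vertex $v$ contributes to at most one count, either as the root of a piece or as the child of a large vertex. Its contribution is determined by the vertices that reach $v$ before cutting, together with their out-edges. Indeed, if $v$ lies on a cycle, these data are its whole component. Otherwise they determine the scan up to $v$, and inside a cyclic piece that scan would delete nothing. For $v\notin A_x$, resampling leaves these data unchanged. So the vector of counts changes by at most $2|A_x|$ in $\ell_1$ norm.

The Efron–Stein inequality [7] bounds the variance of a function of independent variables by half the sum of its expected squared changes under resampling of each variable. It gives

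$$\sum_\alpha\operatorname{Var}Y_{c,\alpha}\le2\sum_x\mathbb E|A_x|^2=O(ns^2).$$

Since $\sum_\alpha m_\alpha^2=O(s^2n/\sqrt{\log n})$, the Cauchy–Schwarz inequality yields

$$\mathbb E\sum_\alpha m_\alpha\,|Y_{c,\alpha}-\mathbb EY_{c,\alpha}|=O\!\left(\frac{s^2n}{\log^{1/4}n}\right)=o(n/s).$$

Delete whole pieces and branches until each count equals its minimum over the colors. The expected extra cost is $o(n/s)$, and the $k$ color classes are now isomorphic apart from isolated vertices. Some outcome therefore has total cost $O(n/s)$. □

### 5.3 Denser Networks

LEMMA 7. *Fix $\mu>0$. With probability $1-o(1)$, the random graph $G(n,\mu/n)$ has the following property. For every subgraph $G'$, every release of $G'$ with an $h$-vertex pattern costs at least $|E(G')|-kh-O(n/\log n)$.*

PROOF. This is a union bound, carried out in the Appendix. □

A disjoint release has $kh\le n$. So on such a random network with $\mu>2$, the number of edits needed for $k$-isomorphism is at least $1-2/\mu-o(1)$ times the number of edges.

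THEOREM 6 (SHARPNESS). *For every fixed $\varepsilon>0$ there are arbitrarily large graphs $G$ of density at most $k+\varepsilon$ with $R_k(G)\ge(\varepsilon-o(1))|V(G)|$.*

PROOF. Fix $\mu>2(k+\varepsilon)$. The expected number of $t$-sets that span at least $2t$ edges of $G(n,\mu/n)$ is at most $(e^3\mu^2t/(16n))^t$. For a small constant $\eta>0$, the sum over $1\le t\le\eta n$ is $o(1)$. So we can choose an outcome that has no such set of size at most $\eta n$, has more than $(k+\varepsilon)n$ edges, and satisfies Lemma 7.

Delete edges one at a time until the density is first at most $k+\varepsilon$. Some nonempty set $S$ then spans more than $(k+\varepsilon)|S|-1$ edges. This number is at least $2|S|$, so $|S|>\eta n$. Let $G$ be the remaining graph on $S$, and apply Lemma 7 with $h\le|S|$. □

## 6. CONCLUSIONS

No algorithm for $k$-isomorphism can guarantee $o(n/\log\log n)$ edits, even on trees of logarithmic degree. Allowing the i-graphs to overlap lowers the worst-case cost on trees to between $2^{\Omega(\sqrt{\log n})}$ and $O(\sqrt n\log^{3/2}n)$. It also guarantees sublinear cost up to density exactly $k$.

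We have not closed the gap for trees. By Lemma 6, a smaller exponent for $k=2$ needs patterns other than star forests. We also do not know whether the rate in Theorem 5 is optimal. All our bounds are asymptotic, and they do not predict the cost on a particular dataset.

## 8. APPENDIX

PROOF. (Lemma 7) Put $\rho=\mu/n$. For a pattern edge $e$, let $t_e$ be the number of its $k$ images that are edges of the random graph. Let $\xi=\sum_{e:\,t_e\ge1}(t_e-1)$. For $1\le t\le k$ we have $2t-k\le\frac k{k-1}(t-1)$. Hence any release of a subgraph $G'$ satisfies

$$|E(G')|-\text{cost}\ \le\ \sum_e(2t_e-k)\ \le\ \frac k{k-1}\,\xi.\tag{3}$$

The injections form an unordered table of $h$ distinct rows $(\varphi_1(x),\dots,\varphi_k(x))$. There are at most $n^{kh}/h!$ tables. Given a table, a *witness* assigns a set of columns to each pair of rows, in such a way that the vertex pairs so specified are all distinct. If $j$ of the sets are nonempty and their sizes sum to $\xi+j$, we say that the witness has value $\xi$. It is *present* if all its vertex pairs are edges, which has probability $\rho^{\xi+j}$.

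By edge-disjointness, every release gives a present witness with its own value of $\xi$. For a fixed table, the probability that some witness of value at least $\xi_h$ is present is at most

$$\rho^{\xi_h}(1+2^k\rho)^{\binom h2}\le\rho^{\xi_h}e^{2^k\mu n}.$$

Choose

$$\xi_h=\frac{(k-1)h\ln n+(2^k\mu+2)n}{\ln(1/\rho)}=(k-1)h+O(n/\log n).$$

Summing over all tables and all $h\le n$ bounds the failure probability by $e^{-2n}\sum_hn^h/h!\le e^{-n}$. Outside this event every release has $\xi<\xi_h$, and (3) gives the lemma. □
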